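# Restricted-Sampling Completion of Gaussian Low-Rank Matrices Can Be as Hard as Learning With Errors

Claude

*Autonomous unpublished manuscript*

***Abstract*—We show that sampling restrictions alone can make low-rank matrix completion (LRMC) computationally intractable. Consider a matrix of fixed rank $r\ge3$ with independent standard Gaussian factors, observed exactly or with Gaussian noise of fixed variance. We construct restrictions under which, given polynomially many columns, an exhaustive search completes the matrix with vanishing relative Frobenius error. Yet if Learning With Errors is hard, every polynomial-time algorithm, adaptive or not, returns an estimate that is asymptotically uncorrelated with the matrix. The same gap holds for positive semidefinite completion from exact entries. When the noise is nonzero, it also holds for restrictions under which the column space is identifiable.**

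## I. Introduction

Low-rank matrix completion (LRMC) asks to reconstruct a rank-$r$ matrix from some of its entries. Efficient algorithms are known for incoherent matrices when the entries are sampled at random [2] or chosen freely [3]. Pimentel-Alarcón and Nowak [1] studied an intermediate model, in which one chooses the entries, but each column may only be sampled on certain sets of rows. They gave a sampling condition under which linear algebra recovers almost every matrix. They also warned that completion may be computationally prohibitive in other settings where it is possible in principle, and proposed adaptivity as a remedy.

This raises a basic question. *If the restrictions leave enough information to complete a typical matrix, can an adaptive algorithm always complete it efficiently?* The known NP-hardness results do not answer this, because they encode a hard problem in the values of the matrix. Here the values are random, and only the restrictions can be designed.

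We prove that the answer is no in every fixed rank $r\ge3$, assuming the hardness of Learning With Errors (LWE). The matrix follows the Gaussian model used in the experiments of [1]. Under the restrictions that we construct, an inefficient estimator has vanishing relative error, while no efficient algorithm can find even one vector correlated with the column space. Unlimited columns and noiseless measurements do not help.

### Organization of the paper

Section II gives the model, the construction and the main results. Section III compares them with earlier work. Section IV contains the proofs.

## II. Model, construction and main results

Fix $r\ge3$ and $\sigma\ge0$. Let

$$\mathbf X=\mathbf U\boldsymbol\Theta^{\mathsf T},\qquad \mathbf Y=\mathbf X+\mathbf Z,$$

where $\mathbf U\in\mathbb R^{d\times r}$ and $\boldsymbol\Theta\in\mathbb R^{N\times r}$ have $\mathcal N(0,1)$ entries, $\mathbf Z$ has $\mathcal N(0,\sigma^2)$ entries, and all entries are independent. Let $S$ be the column space of $\mathbf U$, and $\Pi_S$ the orthogonal projection onto it.

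The restrictions are a family $\Upsilon$ of subsets of $\{1,\dots,d\}$. An *adaptive algorithm* knows $\Upsilon$, $r$ and $\sigma$, and queries entries of $\mathbf Y$ one at a time. The set of rows queried in each column must belong to $\Upsilon$. Algorithms may be randomized, and may read real numbers to any polynomial number of digits.

Our $\Upsilon$ will be the family of cliques of a graph $G$ on the rows. We write $\Gamma_G$ for the entries of $\mathbf U\mathbf U^{\mathsf T}$ on the diagonal and on the edges of $G$. These entries determine the law of everything that an adaptive algorithm sees.

The graph is indexed by a power of two $n$, and limits are taken as $n\to\infty$. It uses integers $M,T_0,T=\mathrm{poly}(n)$ and $L=O(\log n)$, chosen in Section IV-B.

A *bundle of size $T$* between vertices $u,u'$ is a set of $T$ new vertices, each adjacent to $u$ and $u'$. It acts as a blurred edge.

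A *lock* has the following *terminals*: a pole $o$, two more reference vertices $o',o''$, a target $y$, and anchors $a_{ij}$ for $i\le n$, $j\le M$. Its *interior* consists of:

- **Keys** $k_1,\dots,k_n$.
- **Trees.** For each $j\le M$, take a complete binary tree with leaves $k_1,a_{1j},\dots,k_n,a_{nj}$, in this order, and new internal vertices. Add a *root* whose two children are the top of this tree and $o$. The internal vertices and the root are called *nodes*.
- **Paths.** For each $j$, take a sequence $w_0,\dots,w_{L+4}$, where $w_0$ is the root of tree $j$, $w_{L+4}=y$, and the other vertices are new and adjacent to $o$. Step $e$ joins $w_{e-1}$ to $w_e$. Steps $2,4,6,8$ are *blurred*: they are bundles of size $T$. The other $L$ steps are *sharp*: they are edges.
- **Locators.** Each key and each node is joined to each of $o,o',o''$ by a bundle of size $T_0$.

To build $G$, take cliques $\mathcal C_0,\dots,\mathcal C_n$, called *bodies*. Consecutive bodies share a *hinge* $\mathcal H_t=\mathcal C_{t-1}\cap\mathcal C_t$ of $r-1$ vertices, and other pairs are disjoint. Place one lock across each hinge. Its vertices $o,o'$ lie in $\mathcal H_t$. Its vertex $o''$ and its anchors are non-hinge vertices of $\mathcal C_{t-1}$, and its target is a non-hinge vertex of $\mathcal C_t$. Different locks are disjoint. Join every interior vertex of the lock to the other $r-3$ vertices of $\mathcal H_t$, which we call *apexes*.

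Finally, let $D$ be the number of vertices used so far, and enlarge each body $\mathcal C_t$ by a set $\mathcal F_t$ of $D$ *filler* vertices. Then $d=(n+2)D=\mathrm{poly}(n)$, and the set $\mathcal F$ of all fillers contains all but a $1/(n+2)$ fraction of the rows.

The idea is as follows. Each body is determined up to an isometry, so what remains unknown is one reflection at each hinge. Each tree computes a random, locally linear function of the keys. Each path gives a faint test of that function, shifted by the position of the target. One who guesses all the keys precisely can add up these tests and find the reflection. We will show that the tests can be simulated from LWE samples.

Let $q$ be the least prime above $n^6$, and let $\chi$ be the law of an $\mathcal N(0,n)$ variable rounded to the nearest integer. Draw a secret $\mathbf x\sim\chi^n$. An *LWE sample* is a pair $(\boldsymbol\alpha,b)$, where $\boldsymbol\alpha\in\mathbb Z_q^n$ is uniform and $b=\langle\boldsymbol\alpha,\mathbf x\rangle+e \bmod q$ with fresh $e\sim\chi$. Our assumption is:

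**LWE** Every randomized polynomial-time algorithm has advantage $n^{-\omega(1)}$ in distinguishing LWE samples from uniform elements of $\mathbb Z_q^n\times\mathbb Z_q$.

This is a standard form of the assumption. By [5], drawing the secret from $\chi^n$ makes the problem no easier than drawing it uniformly. By [4], failure of **LWE** would then give a polynomial-time quantum algorithm that, in infinitely many dimensions $n$, approximates the length of the shortest vector of every lattice within a factor $\tilde O(n^{6.5})$.

Our main result states that completion under these restrictions is possible but intractable.

**Theorem 1.** *Fix $r\ge3$ and $\sigma\ge0$, and let $\Upsilon$ be the family of cliques of $G$. There is $N_0=\mathrm{poly}(n)$ such that the following hold for every polynomially bounded $N\ge N_0$.*

*(i) There are a fixed sampling pattern allowed by $\Upsilon$ and an estimator $\hat{\mathbf X}$ such that $\|\hat{\mathbf X}-\mathbf X\|_F/\|\mathbf X\|_F\to0$ in probability.*

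*(ii) Let **LWE** hold. Then the output $\hat{\mathbf X}\neq0$ of every polynomial-time adaptive algorithm satisfies*

$$\frac{\langle\hat{\mathbf X},\mathbf X\rangle}{\|\hat{\mathbf X}\|_F\|\mathbf X\|_F}\to0\quad\text{in probability}.$$

*Moreover, even with an unlimited supply of columns, any unit vector $\mathbf v$ output by such an algorithm satisfies $\mathbb E\|\Pi_S\mathbf v\|^2=O(n^{-1/2})$.*

We derive this from the corresponding statement for positive semidefinite completion.

**Theorem 2.** *Fix $r\ge3$. There is $\zeta=1/\mathrm{poly}(n)$ such that the following hold.*

*(i) Given $\Gamma_G$ with arbitrary errors of at most $\zeta$ per entry, some estimator returns $\hat{\mathbf U}$ such that, with probability $1-O(1/n)$, we have $\|\hat{\mathbf U}-\mathbf U\mathbf O\|_F^2=O(d/n)$ for an orthogonal $\mathbf O$.*

*(ii) Let **LWE** hold. Given $\Gamma_G$ without errors, any unit vector $\mathbf v$ computed in polynomial time satisfies $\mathbb E\|\Pi_S\mathbf v\|^2=O(n^{-1/2})$.*

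These estimators give up on a vanishing fraction of the rows. Our last result shows that, with noise, hardness persists when all of $S$ is identifiable.

**Theorem 3.** *Fix $r\ge3$ and $\sigma>0$. There is an explicit graph $G'$ on $\mathrm{poly}(n)$ vertices for which Theorem 1 holds and for which, almost surely, $\mathbf U\mathbf U^{\mathsf T}$ is the only positive semidefinite matrix of rank at most $r$ that agrees with $\Gamma_{G'}$. In particular, for each fixed $n$, some estimator that samples only cliques of $G'$ satisfies $\hat S\to S$ almost surely as $N\to\infty$.*

## III. What we cannot gain by being adaptive

The algorithm of [1] requires $\Upsilon$ to contain sets of $r+1$ rows satisfying a Hall-type condition. This condition governs exact recovery when nothing is assumed about the law of the columns. Our graph $G$ violates it, because bundle vertices have degree $r-1$. With Gaussian columns, however, smaller sets are informative through their covariances, as in one-sided matrix completion [7, 8]. Theorem 1 shows that this information can suffice statistically and still be out of reach of every efficient adaptive strategy.

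Reading a fixed pattern is a special case of adaptive sampling, so Theorem 1 also applies to ordinary LRMC. Under **LWE**, there is a pattern from which a noiseless Gaussian rank-3 matrix can be estimated with vanishing relative error, but not in polynomial time. This proves a version, for approximate recovery, of the computational obstacle anticipated in [1, 6]. It contrasts with uniformly random patterns, on which convex optimization attains the optimal order of samples [9].

The closest earlier hardness results for LRMC are those of Peeters [10], Hardt, Meka, Raghavendra and Weitz [11], and Chawin and Haviv [12]. The latter two allow incoherent matrices, approximation, and outputs of larger rank. All three choose the observed values adversarially. To our knowledge, Theorems 1 and 2 are the first hardness results, under a standard assumption, for completing matrices of constant rank with independent Gaussian factors.

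Theorem 2 is also a statement about distance geometry [15]. For $r=3$ it concerns locating uniformly random points on the sphere $\mathbb S^2$ from some of their distances. On the line, this problem is NP-hard in the worst case [13]. Connelly, Gortler and Theran [14] showed that it becomes easy for random points on the line, on every 2-connected graph, given polynomially many digits. Theorem 2 shows that randomness and precision do not make approximate localization easy on the sphere.

Several ingredients come from earlier work. Reflections across small separators are a classical obstruction to global rigidity [16], and adding apexes is the usual coning operation. Signed sums along cycles appear in [13], and dense random subset sums are known to be nearly uniform [17]. Our paths resemble the multi-frequency synchronization model of [21]. Embedding lattice problems in continuous estimation problems follows [18, 19], and rejection sampling is a standard tool in average-case reductions [20]. The new step is to obtain high-dimensional modular linear equations from a fixed graph on independent random points in constant dimension.

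## IV. Proofs

Implied constants may depend on $r$ and $\sigma$, and $n$ is large. We identify each vertex with its row of $\mathbf U$, and call the inner product on an edge its *value*. Reductions are described in exact arithmetic. Running them with polynomially many extra digits changes the law of what an algorithm reads by an exponentially small amount.

Consider one lock. Project its vertices onto the orthogonal complement of its apexes, and normalize them. This gives independent uniform points of $\mathbb S^2$, independent of the discarded components and lengths. Every vertex of the lock is adjacent to every apex, so $\Gamma_G$ determines the discarded quantities. Given these, the original edge values and the spherical ones determine each other. In Sections IV-A to IV-D we therefore work on $\mathbb S^2$.

Choose coordinates in which $o$ is the north pole, $o'$ has longitude $0$, and $o''$ has longitude in $(0,\pi)$. Longitudes are taken modulo $2\pi$. Let $\psi$ be the longitude of $y$. The edges from $y$ to $o,o'$ determine $|\psi|$, and the reflection at the hinge replaces $\psi$ by $-\psi$.

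We will use two elementary facts. The angle $\theta$ between two independent uniform points has $\mathbb E(1/\sin\theta)<\infty$. The determinant of three such points is $\sin\theta$ times an independent uniform variable on $[-1,1]$. Hence

$$\mathbb E|\det|^{-1/2}<\infty,\qquad \mathbb P(|\det|\le u)=O(u).\tag{1}$$

### A. Bundles, trees and paths

Let $\nu_\theta$ be the law of $(\langle z,u\rangle,\langle z,u'\rangle)$, where $z$ is uniform and $u,u'$ are at angle $\theta$. The first lemma says that a bundle of size $T$ has resolution of order $T^{-2}$.

**Lemma 1.** *(a) $\mathrm{TV}(\nu_\theta,\nu_{\theta'})=O\big(\sqrt{|\theta-\theta'|/\sin\theta}\big)$.*

*(b) Let $u,u'$ be independent uniform points whose longitudes differ by $\Delta\in(-\pi,\pi]$. Their latitudes and the values on a bundle of size $T$ give an estimate $\ell$ such that $|\ell-|\Delta||\le C_0/T^2$ with probability at least $0.99$, for a constant $C_0\geq 1$.*

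*Proof.* (a) The projection $p$ of $z$ onto a plane has density $f(p)=(2\pi)^{-1}(1-|p|^2)^{-1/2}$ on the unit disc. The law $\nu_\theta$ is that of $\mathbf A_\theta p$, where $\mathbf A_\theta$ has rows $(1,0)$ and $(\cos\theta,\sin\theta)$. We have $\mathbf A_\theta^{-1}\mathbf A_{\theta'}=\mathbf I+\mathbf E$ with $\|\mathbf E\|\le\rho:=|\theta-\theta'|/\sin\theta$, and we may assume $\rho\le1/4$.

It suffices to compare $f(p)$ with $|\det(\mathbf I+\mathbf E)|f((\mathbf I+\mathbf E)p)$. On $|p|\le1-2\rho$ their difference is $O(\rho(1-|p|)^{-3/2})$, which integrates to $O(\sqrt\rho)$. The remaining annulus has $f$-mass $O(\sqrt\rho)$.

(b) Let $\hat\theta$ be the minimum of $\mathrm{dist}(u,z)+\mathrm{dist}(z,u')$ over the bundle, so that $\hat\theta\ge\theta$. Obtain $\ell$ from $\hat\theta$ and the latitudes by the spherical law of cosines, clipping the cosine to $[-1,1]$.

With probability $0.995$, the points are at a constant distance from the poles, and $|\Delta|$ is at a constant distance from $0$ and $\pi$. The conversion is then Lipschitz near $\theta$. Moreover, a point $z$ within distance $\rho$ of the middle third of the geodesic has $\mathrm{dist}(u,z)+\mathrm{dist}(z,u')\le\theta+O(\rho^2)$, and such points have measure $\Omega(\rho)$. Take $\rho$ to be a large constant divided by $T$. ∎

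Next consider one tree, and let $\varphi$ be the longitude of its root. For a node $v$ with children $a,b$, let $\omega_v=\det(a,b,v)$ and $\lambda_v=C_1\omega_v^{-4}$, where $C_1$ is a large constant. Define

$$\Lambda=\lambda_{\rm root}\cdot\max_{\text{leaf-to-root paths}}\ \prod_{\text{nodes }v\text{ on the path}}\lambda_v.$$

Once the signs of the $\omega_v$ are fixed, all nodes can be computed from the *inputs*: the coordinates of the keys and anchors, and the edge values. Let $g_i$ be the derivative of $\varphi$ when $k_i$ is rotated about the pole and all other inputs are fixed.

**Lemma 2.** *(a) If each input moves by at most $\rho\le1/(2\Lambda)$, then each node moves by $O(\Lambda\rho)$. On this neighborhood $\varphi$ is $O(\Lambda)$-Lipschitz in the maximum norm, and differs from its linearization by $O(\Lambda^2\rho^2)$.*

*(b) Given the pole, the keys and the nodes, $g_i$ depends only on the anchor $a_i$ next to $k_i$. It has a Cauchy distribution, whose scale $\gamma_i$ is efficiently computable.*

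*(c) $\mathbb E\Lambda^{1/16}$ and $\mathbb E\gamma_i^{-1/6}$ are at most $n^{O(1)}$.*

*Proof.* (a) Write $w=a\times b$ and $p=\langle v,a\rangle b-\langle v,b\rangle a$. Then

$$v=\frac{p\times w+\omega_vw}{w\cdot w},\qquad \omega_v=\pm\sqrt{w\cdot w-p\cdot p}.$$

The denominator and the radicand are polynomials in $a,b$ and the two edge values. At the true point both are at least $\omega_v^2$. So the formula is holomorphic and bounded by $O(\omega_v^{-2})$ on a complex polydisc of radius $\Omega(\omega_v^2)$. By the Schwarz lemma, moving its arguments by $\rho\le1/\lambda_v$ moves $v$ by at most $\lambda_v\rho$.

By induction, all nodes are holomorphic on the polydisc of radius $1/\Lambda$ about the inputs, and move by at most $\rho\Lambda/\lambda_{\rm root}$. The root is at distance at least $|\omega_{\rm root}|$ from the polar axis. Hence its longitude also extends holomorphically to this polydisc, where it changes by at most $1$. Cauchy's estimates along complex lines give the claim.

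(b) Let $k_i=v_0,v_1,\dots,v_H$ be the path to the root, with $H=\log_2n+2$. Let $s_l$ be the other child of $v_l$, and put $s_0=o$. The velocity of $v_l$ is orthogonal to $v_l$ and $s_l$, so it equals $\mu_l\,s_l\times v_l$ for some $\mu_l$. Here $\mu_0=1$ and $\mu_H=g_i$. Differentiating the constant $\langle v_{l-1},v_l\rangle$ gives $\mu_l/\mu_{l-1}$, and thus

$$g_i=\prod_{l=1}^H\frac{\det(v_{l-1},s_{l-1},v_l)}{\det(v_{l-1},s_l,v_l)}.$$

The only anchor in this formula is $s_1=a_i$, which enters through

$$\frac{\langle a_i,v_2\times v_1\rangle}{\langle a_i,v_1\times v_0\rangle}.$$

This has the law of a ratio of two centered jointly Gaussian variables. It is therefore Cauchy, with scale $|\det(v_0,v_1,v_2)|/|v_1\times v_0|^2$.

(c) All denominators above have absolute value at most $1$, so

$$\gamma_i\ge|\det(v_0,v_1,v_2)|\cdot|\det(v_0,o,v_1)|\cdot\prod_{l=3}^H|\det(v_{l-1},s_{l-1},v_l)|.$$

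Each factor of the last product contains two uniform points absent from its earlier factors. By rotation invariance, these factors are independent. Hölder's inequality for the three displayed terms and (1) give $\mathbb E\gamma_i^{-1/6}\le e^{O(H)}$.

For the same reason, the $\omega_v$ along a path are independent. Summing over the $O(n)$ paths and using (1) gives $\mathbb E\Lambda^{1/16}\le ne^{O(H)}$. ∎

Now consider one path. Let $\Delta_e$ be the increment of longitude at step $e$. Given the root and the target, the $\Delta_e$ are independent uniform angles conditioned on having sum

$$\tau=\psi-\varphi.$$

The *record* $\xi$ of the path consists of the latitudes of $w_1,\dots,w_{L+3}$, the numbers $|\Delta_e|$ for sharp steps, and the values on the four bundles. Given the latitudes of $w_0$ and $y$, the record is equivalent to the edge values of the path.

Let $\mathbb Q_\tau$ be the law of the record. Let $\mathbb Q$ be the law of the path without the conditioning on the sum. For a blurred step, let $\xi_e$ consist of its two latitudes and its bundle values. For $m\ge1$, define under $\mathbb Q$

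$$c_m(\xi)=\prod_{e\text{ sharp}}\cos m\Delta_e\prod_{e\text{ blurred}}\mathbb E[\cos m\Delta_e\mid\xi_e],\qquad \kappa_m=\mathbb E\,c_m^2.$$

**Lemma 3.** *The $c_m$ are orthogonal in $L^2(\mathbb Q)$, and $\kappa_m\le2^{-L}\min\{1,O(T^4/m^2)\}$. For almost every $\tau$, the density of $\mathbb Q_\tau$ with respect to the law of $\xi$ under $\mathbb Q$ is $1+h_\tau$, where*

$$h_\tau=2\sum_{m\ge1}c_m\cos m\tau.$$

*Proof.* The blurred steps have disjoint endpoints, so all factors of $c_m$ are independent under $\mathbb Q$. The sharp factors give orthogonality and the factor $2^{-L}$.

For a blurred step and a function $|f|\le1$, put $J(\Delta)=\mathbb E[f(\xi_e)\mid\Delta_e=\Delta]$. Then

$$\mathbb E[f(\xi_e)\cos m\Delta_e]=\tfrac12\,\mathbb E\big[(J(\Delta_e)-J(\Delta_e+\pi/m))\cos m\Delta_e\big].$$

Shifting a longitude by $\pi/m$ changes the angle between the endpoints by at most $\pi/m$. By Lemma 1(a), the right side is $O(T/\sqrt m)$. So each blurred factor has first absolute moment $O(T/\sqrt m)$. It is bounded by $1$, so the same bound holds for its second moment. This proves the bound on $\kappa_m$.

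Given $\xi$, the increments are independent and symmetric under $\mathbb Q$. Their sum therefore has Fourier coefficients $c_m(\xi)$, which are square summable almost surely. The sum is unconditionally uniform, and Bayes' rule gives the density. ∎

### B. Parameters

Call a tree *typical* if $\Lambda\le P$ and $\gamma_i\ge1/P$ for all $i$. By Lemma 2(c), we can choose $P$ to be a fixed integer power of $n$ such that a tree is atypical with probability at most $n^{-8}$. Put

$$B=n^{22}P^2,\qquad V=n^8B^4,\qquad M=n^3V.$$

Next choose a fixed power $K\ge P$ of $n$ such that $\mathbb P(\Lambda>K)\le n^{-2}/M$, and put

$$\eta=1/(n^2MK),\qquad T_0=n^8/\eta^2.$$

Finally, let $T$ be a sufficiently large fixed integer power of $n$, and put

$$2^L=VT^2,\qquad \delta=\frac{8C_0}{T^2},\qquad \epsilon=\frac{n^9P}{T^2},\qquad W=\frac{T^2}{n^{14}P^2}.$$

None of $P,B,V,M,K,\eta,T_0$ depends on $T$. We will use finitely many inequalities that hold once $T$ is a large enough power of $n$. Among them are $\delta\le\eta$, $Kn\epsilon\le1/2$ and $(3/4)^L\le1/V$.

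### C. Exhaustive search opens a lock

**Lemma 4.** *Suppose we are given the edge values of a lock, including those between terminals in a common body, with arbitrary errors bounded by a sufficiently small $1/\mathrm{poly}(n)$. Then the sign of $\psi$ can be determined with probability $1-O(n^{-2})$.*

*Proof.* By (1) and the choice of $K$, we may assume that $|\det(o,o',o'')|\ge n^{-3}$, that all triples of vertices have determinant at least $1/\mathrm{poly}(n)$ in absolute value, and that every tree has $\Lambda\le K$.

For uniform $z$ we have $3\,\mathbb E\langle z,u\rangle\langle z,u'\rangle=\langle u,u'\rangle$. By Hoeffding's inequality, the locators therefore give every key and node to within $\eta$, except with exponentially small probability. Since $|\omega_v|\ge K^{-1/4}$, they also give the sign of every $\omega_v$.

*The test.* Fix a net of $\mathbb S^2$ of mesh $\delta/(nK)$ and polynomial size. A *candidate* consists of a value $\psi'\in\{|\psi|,-|\psi|\}$ and, for each key, a net point within $2\eta$ of its estimate. Let $\varphi_j'$ be the longitude of root $j$ computed from the candidate keys.

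On path $j$, let $\ell_e=|\Delta_e|$ for sharp steps, and let $\ell_e$ be the estimate of Lemma 1(b) for blurred steps. Count the sign vectors for which

$$\sum_e\pm\ell_e\ \text{ is within }\delta\text{ of }\ \psi'-\varphi'_j\pmod{2\pi}.\tag{2}$$

Split the $M$ paths into $n^2$ groups of size $nV$. The *score* of a candidate is the median of the group averages of these counts. Output the sign of $\psi'$ for a candidate of highest score.

The quantities in (2) are Hölder continuous in the data, with fixed exponent and polynomial constants; for $\varphi'_j$ this is Lemma 2(a). So for small enough errors, each computed count lies between the error-free counts with tolerances $\delta_\pm=\delta\pm2^{-L}/n$. It suffices to analyze these counts, for both signs and all $e^{O(n\log n)}$ tuples of net points within $3\eta$ of the true keys.

*Ordinary sign vectors.* Condition on the terminals, keys and trees, so that the paths are independent. Let $\Sigma$ be the sum of the blurred increments of path $j$. If a sign vector disagrees with the true signs on a set $I$ of sharp steps, its sharp steps contribute

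$$\psi-\varphi_j-\Sigma-2\sum_{e\in I}\Delta_e$$

to the sum in (2). Call the vector *exceptional* if $I$ is empty or contains all sharp steps, and *ordinary* otherwise. There are $32$ exceptional vectors.

Given also the blurred steps, every ordinary sum is uniform. Two ordinary sums are independent unless their sets are equal or complementary, since otherwise the two indicator vectors and the all-ones vector are linearly independent. With either tolerance $\delta_\pm$, the ordinary count thus has mean $\bar\mu+O(1/n)$, where $\bar\mu=16(2^L-2)\delta/\pi$. Its variance is $O(2^L\delta)=O(V)$.

Call a path *accurate* if its four blurred estimates have total error at most $\delta/2$. This has probability at least $0.96$. Call a group *good* if at least $0.9$ of its paths are accurate and, for both tolerances, its average ordinary count is within $0.1$ of $\bar\mu$. By Chebyshev's inequality, a group is good with probability $1-O(1/n)$. So more than half of the groups are good, except with probability $2^{n^2}O(1/n)^{n^2/2}$. By a union bound, this holds for all candidates at once.

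*Exceptional sign vectors.* Take $\psi'=\psi$ and the net points nearest to the keys. Then $|\varphi'_j-\varphi_j|=O(\delta/n)$, so the true sign vector is counted on every accurate path. This candidate scores at least $\bar\mu+0.8$.

Now take $\psi'=-\psi$. Every candidate has $|\varphi_j'-\varphi_j|=O(K\eta)$. Hence an exceptional vector can be counted only if

$$\pm(\psi-\varphi_j-\Sigma)+\sum_{e\text{ blurred}}\pm\ell_e+\psi+\varphi_j$$

is within $O(K\eta)$ of $0$. This expression does not depend on the candidate. It equals $2\psi$ or $2\varphi_j$ plus an independent quantity, so it is unconditionally uniform. With probability $1-O(MK\eta)=1-O(n^{-2})$, no exceptional vector is counted on any path. Then every candidate with the wrong sign scores at most $\bar\mu+0.1$. ∎

### D. Efficient algorithms cannot tell whether a lock is attached

In a *cut* lock, path $j$ ends at its own copy of $y$, rotated about the pole by an independent uniform angle. Equivalently, the records are drawn independently from $\mathbb Q$. The *view* of a lock, real or cut, consists of its edge values and the positions of its original terminals.

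**Lemma 5.** *There is a polynomial-time algorithm that maps LWE samples to the view of a real lock, and uniform samples to the view of a cut lock, each within total variation distance $O(n^{-2})$.*

Split the integers in the *band* $[T^2n^{-8},\,T^2n^{-8}+T^2n^8)$ into $B$ consecutive blocks of length $W$. Let $m_\beta$ be the first element of block $\beta$. Lemma 3 gives

$$\sum_{m\ge1}\kappa_m=O(1/V),\qquad \sum_{m\notin\text{band}}\kappa_m=O(n^{-8}/V).\tag{3}$$

The reduction is Algorithm 1.

---

**Algorithm 1: Simulating a lock**

- Draw $o,o',o'',y$ and the keys uniformly.
- **for** $j=1$ **to** $M$, repeat the following trial until it is accepted:
  - Take a fresh sample $(\boldsymbol\alpha,b)$. Draw a uniform block $\beta$ and uniform nodes for tree $j$.
  - If all $\gamma_i\ge1/P$, draw each anchor uniformly conditioned on $\lfloor q\,m_\beta\,\epsilon\, g_i/2\pi\rfloor\equiv\alpha_i\pmod q$. Otherwise draw the anchors uniformly.
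  - Draw a path from $\mathbb Q$, and let $\Sigma$ be the sum of its blurred increments. With $\tau_0=\psi-\varphi$, compute
  $$F=\sum_{m\in\beta}e^{\mathrm im(\tau_0-\Sigma)}\prod_{e\text{ sharp}}\cos m\Delta_e.$$
  - Set $A=2B\,\mathrm{Re}(Fe^{-2\pi\mathrm ib/q})$ if the tree is typical, and $A=0$ otherwise. Let $\bar A$ be $A$ clipped to $[-\frac12,\frac12]$.
  - Accept the tree and the record with probability $(1+\bar A)/2$.
- Draw the locators. Output the terminals and all edge values, computing those of each path from its record.

---

*Proof.* If $\gamma_i\ge1/P$, then $m_\beta\epsilon g_i$ is Cauchy with scale at least $n$. Its $l$th Fourier coefficient modulo $2\pi$ has modulus at most $e^{-|l|n}$, so its density is uniform up to a factor $1+O(e^{-n})$. Each conditioned anchor can thus be found in $O(q)$ expected attempts. Each trial is accepted with probability at least $1/4$. The algorithm therefore stops in polynomial time, except with exponentially small probability.

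Up to exponentially small error, we may also reverse the order of sampling. That is, the anchors are drawn uniformly, $\boldsymbol\alpha$ is defined by the congruences, and $b$ is generated from $\boldsymbol\alpha$. In each trial, the tree, the block and the path are then independent.

Suppose first that the samples are LWE samples. We may fix a secret with $\|\mathbf x\|_\infty\le n$, since this bound fails with exponentially small probability.

*Step 1: hiding the secret in the keys.* Rotate each key $k_i$ about the pole by $\epsilon x_i$. The rotated keys are again independent and uniform. For a tree with $\Lambda\le K$, let $\varphi^{\mathbf x}$ be the longitude of the root computed from the rotated keys, keeping the anchors, edge values and signs. For other trees put $\varphi^{\mathbf x}=\varphi$.

Consider the *intermediate experiment* in which trees and locators are drawn on the original keys, but each record is drawn from $\mathbb Q_\tau$ with $\tau=\psi-\varphi^{\mathbf x}$. We couple it with a real lock on the rotated keys and the same terminals.

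Draw the nodes from the bottom up, and then the locator vertices. Each new vertex has two earlier neighbors. Couple its two edge values maximally, and use the same fair coin for the sign of its determinant. Both experiments then have the correct marginal law.

Suppose all trees of the intermediate experiment have $\Lambda\le K$. Until the coupling first fails, corresponding vertices are within $O(Kn\epsilon)$ of each other, by Lemma 2(a). There are $O(MnT_0)$ steps. By Lemma 1(a), the total failure probability is at most

$$n^{-2}+O\big(MnT_0\sqrt{Kn\epsilon}\big)=O(n^{-2})$$

for large $T$. When the coupling succeeds, the real roots have longitudes $\varphi^{\mathbf x}$, and the records can be taken equal. So it suffices to compare Algorithm 1 with the intermediate experiment. Locators are drawn in the same way in both, and can now be ignored.

*Step 2: the mean of $A$.* For a typical tree, Lemma 2(a) gives

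$$|\tau-\tau_0|=O(Pn\epsilon),\qquad \tau=\tau_0-\epsilon\langle\mathbf g,\mathbf x\rangle+O(P^2n^2\epsilon^2).$$

For $m\in\beta$, the difference between $m\tau$ and $m\tau_0-2\pi b/q$ is

$$(m-m_\beta)(\tau-\tau_0)+m_\beta\big(\tau-\tau_0+\epsilon\langle\mathbf g,\mathbf x\rangle\big)+\big(2\pi b/q-m_\beta\epsilon\langle\mathbf g,\mathbf x\rangle\big).$$

The first term is $O(WPn\epsilon)=O(n^{-4})$. The second is $O(n^{28}P^4/T^2)=O(n^{-4})$. Modulo $2\pi$, the third is $O((\|\mathbf x\|_1+|e|)/q)$, where $e$ is the LWE error, so its mean absolute value is also $O(n^{-4})$.

Averaging $e^{-\mathrm im\Sigma}$ given $\xi$ produces the blurred factors of $c_m$. Averaging over $\beta$ cancels the factor $B$. Hence, for a typical tree,

$$h^*:=\mathbb E[A\mid\text{tree},\xi]=2\sum_{m\in\text{band}}c_m(\xi)\big(\cos m\tau+O(n^{-4})\big),$$

where the error terms do not depend on $\xi$. Here and below, conditioning on the tree includes its keys and all relevant terminals. For an atypical tree, $h^*=0$. Orthogonality of the $c_m$, (3) and the choice of $P$ give

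$$\mathbb E(h^*-h_\tau)^2=O(n^{-8}/V).\tag{4}$$

*Step 3: clipping.* Take $m_1,\dots,m_4\in\beta$. Since $m_\beta\ge W$, none of them is the sum of the other three. For uniform $\Delta$ it follows that $\mathbb E\prod_i\cos m_i\Delta=\nu/8$, where $\nu$ is the number of ways to split the four indices into two pairs with equal sums. At most $3W^3$ quadruples have $\nu\ge1$, at most $3W^2$ have $\nu\ge2$, and $W$ have $\nu=3$. Therefore

$$\mathbb E|F|^4\le3W^38^{-L}+3W^24^{-L}+W(3/8)^L\le7/V^2,$$

using $W2^{-L}\le1/V$ and $(3/4)^L\le1/V$.

Let $\bar h=\mathbb E[\bar A\mid\text{tree},\xi]$. Since $(A-\bar A)^2\le4A^4$, Jensen's inequality gives

$$\mathbb E(\bar h-h^*)^2=O(B^4/V^2)=O(n^{-8}/V).\tag{5}$$

*Step 4: all $M$ paths.* Condition on $o,o',o'',y$ and the keys. In both experiments, the $M$ pairs (tree, record) are then i.i.d. Take as base measure a uniform tree and an independent record from $\mathbb Q$. The intermediate experiment has density $1+h_\tau$. An accepted trial has density proportional to $1+\bar h\ge1/2$. Pointwise,

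$$\big(\sqrt{1+h_\tau}-\sqrt{1+\bar h}\big)^2\le2(h_\tau-\bar h)^2.$$

Normalizing a vector at most doubles its distance from a unit vector. By (4) and (5), the squared Hellinger distance for one pair is thus $O(n^{-8}/V)$, on average over the conditioning. Squared Hellinger distance is subadditive over products. So the total variation distance for all $M$ pairs is $O(\sqrt{Mn^{-8}/V})=O(n^{-5/2})$.

Finally, suppose the samples are uniform. Then $b$ is independent of everything else in the trial, so $h^*=0$. Steps 3 and 4, with $0$ in place of $h_\tau$, show that the output is within $O(n^{-2})$ of the view of a cut lock. ∎

### E. Proof of Theorem 2

Let $\mathbf R_t$ be the reflection in the hyperplane spanned by $\mathcal H_t$.

(i) With probability $1-O(1/n)$, all rows have norm at most $d$, and every set of $r$ rows has least singular value at least $1/\mathrm{poly}(n)$. For small enough $\zeta$ we can then compute the spherical edge values, and each body up to an orthogonal map, to any prescribed inverse polynomial accuracy.

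Once $\mathcal C_{t-1}$ is placed, two placements of $\mathcal C_t$ agree with it on the hinge. They differ by $\mathbf R_t$, and the sign of $\psi$ in lock $t$ selects the correct one. By Lemma 4, all $n$ signs are correct with probability $1-O(1/n)$. The gluing maps are orthogonal, so their errors only add.

We thus recover every filler row to within $1/n$, up to one common orthogonal map. Set the other rows to zero. Their total squared norm is $O(d/n)$ with probability $1-O(1/n)$.

(ii) Except with exponentially small probability, the least eigenvalue of $\mathbf U^{\mathsf T}\mathbf U$ is at least $d/2$, and the non-filler rows have total squared norm $O(d/n)$. It therefore suffices to prove that

$$\mathbb E f=O(n^{-1/2}),\qquad f:=\min\big\{1,\ \|\mathbf U_{\mathcal F}^{\mathsf T}\mathbf v_{\mathcal F}\|^2/d\big\}.\tag{6}$$

We first cut all the locks. Given the view of one lock, place it at a uniformly random hinge. Generate its apex components and lengths, the remaining body vertices, cut locks at earlier hinges, and real locks at later ones. Run the algorithm on the resulting data, and output $1$ with probability $f$. This is possible because we generated the filler rows ourselves.

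By Lemma 5 and **LWE**, this test has advantage $O(n^{-2})$. The differences telescope over the hinges. Hence cutting all locks changes $\mathbb Ef$ by $O(1/n)$.

Now suppose all locks are cut. The conditional law of the data given the bodies depends only on inner products within bodies. For $\mathbf s\in\{0,1\}^n$, *fold* the chain by applying

$$\mathbf O_t=\mathbf R_1^{s_1}\cdots\mathbf R_t^{s_t}$$

to $\mathcal C_t$. This is consistent on the hinges, and preserves inner products within bodies. It also preserves the Gaussian law, since it is a composition of maps that each fix one hinge and reflect all later vertices in its span. In bounding $\mathbb Ef$, we may thus keep $\mathbf v$ fixed and average over a uniform fold.

Put $\mathbf w_t=\mathbf U_{\mathcal F_t}^{\mathsf T}\mathbf v_{\mathcal F_t}$. Let $\mathbf J$ be the symmetric block matrix with blocks

$$\mathbf J_{tt'}=\mathbb E_{\mathbf s}\,\mathbf O_t^{\mathsf T}\mathbf O_{t'}=\prod_{l=t+1}^{t'}\frac{\mathbf I+\mathbf R_l}2\qquad(t\le t').$$

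Then

$$\mathbb E_{\mathbf s}\Big\|\sum_t\mathbf O_t\mathbf w_t\Big\|^2\le\|\mathbf J\|_F\sum_t\|\mathbf w_t\|^2\le\|\mathbf J\|_F\max_t\|\mathbf U_{\mathcal F_t}\|_F^2.$$

The factors of $\mathbf J_{tt'}$ are projections onto independent uniform hyperplanes. So $\mathbb E\|\mathbf J_{tt'}\|_F^2=r(1-1/r)^{|t-t'|}$, and $\mathbb E\|\mathbf J\|_F=O(\sqrt n)$. The maximum is $O(d/n)$ except with exponentially small probability. This proves (6). ∎

### F. Proof of Theorem 1

(i) Sample $N_1=\mathrm{poly}(n)$ columns on each edge of $G$. For large enough $N_1$, the sample covariances, with $\sigma^2$ subtracted on the diagonal, give $\Gamma_G$ to within $\zeta$ with probability tending to one. Compute $\hat{\mathbf U}$ as in Theorem 2(i). Put $N_0=nN_1|E(G)|$. The columns used so far are at most a $1/n$ fraction of all columns, and we estimate them by zero.

Sample every other column on a fixed set $\upsilon$ of $n$ rows of $\mathcal F_0$, and fit its coefficients $\hat{\boldsymbol\theta}$ by least squares using $\hat{\mathbf U}_\upsilon$. With probability tending to one, the rows of $\hat{\mathbf U}_\upsilon$ are accurate to within $1/n$, and its least singular value is at least $\sqrt n/2$. Then $\mathbb E\|\hat{\boldsymbol\theta}-\mathbf O^{\mathsf T}\boldsymbol\theta\|^2=O(1/n)$. So the estimate $\hat{\mathbf U}\hat{\boldsymbol\theta}$ of the column has mean squared error $O(d/n)$. Since $\|\mathbf X\|_F^2/(dN)\to r$ in probability, Markov's inequality gives the claim.

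(ii) Given $\mathbf U$, the columns of $\mathbf Y$ are independent $\mathcal N(0,\mathbf U\mathbf U^{\mathsf T}+\sigma^2\mathbf I)$ vectors. The rows queried in a column form a clique, so $\Gamma_G$ determines the Gaussian conditional law of each answer. Any adaptive algorithm can therefore be simulated from $\Gamma_G$ in polynomial time, whatever the number of columns. Theorem 2(ii) gives the bound on $\mathbf v$.

Given $\hat{\mathbf X}$, choose one of its columns with probability proportional to its squared norm, and normalize it to obtain $\mathbf v$. Averaging over this choice,

$$\mathbb E\|\Pi_S\mathbf v\|^2=\frac{\|\Pi_S\hat{\mathbf X}\|_F^2}{\|\hat{\mathbf X}\|_F^2}\ge\frac{\langle\hat{\mathbf X},\mathbf X\rangle^2}{\|\hat{\mathbf X}\|_F^2\|\mathbf X\|_F^2}.$$

Hence the squared correlation has expectation $O(n^{-1/2})$. ∎

### G. Proof of Theorem 3

Before adding the fillers, give every vertex $z$ of the original construction two *tethers*. A tether consists of sets $\mathcal T_1,\dots,\mathcal T_n$ of $r-1$ new vertices each. The set $\mathcal T_1$ is added to the body $\mathcal C_0$, and the sets $\mathcal T_l\cup\mathcal T_{l+1}$ and $\mathcal T_n\cup\{z\}$ are made cliques. Then add the fillers, with $D$ now counting the tether vertices too. This defines $G'$. The proof of Theorem 1(i) is unchanged.

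*Uniqueness.* For one tether, let $\mathbf R_l$ now denote the reflection in the span of $\mathcal T_l$. Take any configuration in $\mathbb R^r$ that agrees with $\Gamma_{G'}$, and align it with the true one on $\mathcal C_0$. On each tether it must be a fold of the true configuration. So it places $z$ at

$$z_{\mathbf s}=\mathbf R_1^{s_1}\cdots\mathbf R_n^{s_n}z$$

for some $\mathbf s\in\{0,1\}^n$. If $\mathbf s\ne0$, the law of $z_{\mathbf s}$ given $z$ and the other tether has no atoms. Almost surely, then, the two tethers agree on $z$ only when neither is folded. This determines all non-filler vertices. Each body contains $r$ linearly independent ones, so the fillers are determined too.

For fixed $n$, sample each edge on an equal share of the columns. The estimates of $\Gamma_{G'}$ converge almost surely as $N\to\infty$. The best-fitting positive semidefinite matrices of rank at most $r$ have bounded diagonals, and by uniqueness their only limit point is $\mathbf U\mathbf U^{\mathsf T}$. Their column spaces converge to $S$.

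*Hardness.* To *detach* a tether is to let it end at a vector $z'$ with $|z'|=|z|$ and an independent uniform direction. We show that this is almost invisible.

For a uniform reflection $\mathbf R$ and a unit vector $u$, the density of $\mathbf Ru$ at $u'\in\mathbb S^{r-1}$ is proportional to $|u-u'|^{2-r}$. It is therefore at least a constant $c>0$ times the uniform density. Hence every mean-zero $\phi\in L^2(\mathbb S^{r-1})$ satisfies

$$\mathbb E\big\|\tfrac12(\phi+\phi\circ\mathbf R)\big\|^2=\tfrac12\|\phi\|^2+\tfrac12\mathbb E\langle\phi,\phi\circ\mathbf R\rangle\le(1-c/2)\|\phi\|^2.$$

Iterating, the average of $\phi$ over the directions of the $2^n$ points $z'_{\mathbf s}$ has second moment at most $(1-c/2)^n\|\phi\|^2$.

Apply this to the centered indicators of a partition of the sphere into $O(\rho^{1-r})$ cells of diameter $\rho=e^{-c'n}$, for small $c'>0$. Given the detached tether, we can then couple the uniform direction of $z$ with a uniform $\mathbf s$ so that $\mathbb E|z-z'_{\mathbf s}|=e^{-\Omega(n)}$.

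Fold the tether by $\mathbf s$, and replace $z$ by $z'_{\mathbf s}$. Folding preserves the Gaussian law, so the result has exactly the law in which this tether is attached. The values on the tether and the filler rows are unchanged. All other data change by $e^{-\Omega(n)}$, except with exponentially small probability.

Each answer to a query is conditionally Gaussian with variance at least $\sigma^2>0$. Its mean and variance are Lipschitz in the data with polynomial constants, as long as the data and the earlier answers are polynomially bounded. So detaching a tether changes the joint law of the filler rows and the algorithm's transcript by $e^{-\Omega(n)}$ in total variation.

Detach the polynomially many tethers one at a time. The values on a detached tether can be generated from $|z|$ and the inner products within $\mathcal T_1\subset\mathcal C_0$. The proof of (6) therefore applies, and Theorem 1(ii) follows for $G'$ as before. ∎

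## V. Conclusions

Assuming LWE, there are sampling restrictions under which a Gaussian matrix of any fixed rank $r\ge3$ can be completed with vanishing relative error, but cannot even be weakly estimated in polynomial time. Adaptivity, noiseless measurements and additional columns do not close this gap. Any efficient method therefore needs some structural hypothesis on the restrictions, such as that of [1], beyond their statistical sufficiency.

Our restrictions are specially constructed, and the polynomials involved have large degree. The proof does not cover rank two.
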